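# Which Numbers Are Equilibrium Prices in Fisher Markets with Leontief and CES Utilities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which numbers occur as equilibrium prices in Fisher markets with rational data, unit supplies, total budget one, and unique equilibrium prices. A point of the unit simplex is the price vector of such a market with Leontief utilities if and only if it is algebraic, all its Galois conjugates are real, and no other conjugate lies in the simplex. We then classify the prices that can be prescribed on a proper subset of the goods, with any number of further goods allowed, when the buyers have CES utilities with elasticities from a given set of rational or infinite values. There are exactly five outcomes. A single price in $(0,1)$ can be any rational number, any totally real number, any number with all its conjugates in $(0,1)$, any number with no other real conjugate, or any algebraic number. Elasticities $1$, $0$, $1/2$, $3$ and $2$ give these five outcomes respectively.

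## 1 Introduction

It has long been known that Fisher markets with linear or Cobb-Douglas utilities have rational equilibria when their data are rational [5, 8]. In 2004, Codenotti and Varadarajan [4] gave a polynomial time approximation scheme for Leontief utilities and showed that rationality fails there. They exhibited a market with two goods and three buyers in which one buyer has utility $2/\sqrt3$.

Could that number have been $\sqrt[3]{2}$? More generally, which price vectors can a Leontief market with rational data produce? And does the answer change as we move through the family of utilities with *constant elasticity of substitution* (CES)?

In this paper we answer these questions. Throughout, the data are rational, there is one unit of each good, and the budgets add up to one.

For Leontief utilities we describe the possible price vectors exactly (Theorem 4). A point of the simplex is the unique equilibrium price vector of a Leontief market if and only if it is algebraic and its other conjugates are real and lie outside the simplex. We deduce that the proportionally fair rates in networks with unit capacities and equal weights are exactly the totally real numbers in $(0,1]$ (Corollary 5).

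For CES utilities with rational elasticity $\sigma$, the answer depends on the arithmetic of $\sigma$. The following table shows which algebraic numbers in $(0,1)$ are the price of some good, in markets with unique equilibrium prices and any number of goods.

| Elasticity $\sigma$ | Prices that occur | $\frac{2+\sqrt2}{4}$ | $2^{-1/2}$ | $2^{-1/3}$ | $2^{-1/4}$ |
|---|---|---|---|---|---|
| $1$ (Cobb-Douglas), $\infty$ (linear) | rational | no | no | no | no |
| $0$ (Leontief) | all conjugates real | yes | yes | no | no |
| $1/2$ | all conjugates in $(0,1)$ | yes | no | no | no |
| odd/odd, other than $1$ | no other conjugate real | no | no | yes | no |
| any other | all | yes | yes | yes | yes |

Theorem 6 proves this for several prices at once, and for markets whose buyers have different elasticities. Mixing any two of the three middle rows removes every restriction.

Our constructions start from the prices and work backwards:

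1. we add goods whose prices have suitably placed conjugates;
2. we view a buyer's demand at these prices under all embeddings of a number field at once, and locate its poles as a function of her coefficients;
3. we use the poles to show that no hyperplane separates the supply from the possible demands, which yields rational budgets that clear the market.

Section 2 reviews earlier work. Section 3 develops the construction and treats Leontief markets. Section 4 contains the classification for CES markets.

## 2 Background and earlier work

For concave homogeneous utilities, Fisher equilibria are the solutions of a convex program due to Eisenberg [6]. In the Leontief case this is the program CP of [4]: maximize $\sum_i e_i\log\beta_i$ subject to $\sum_i a_{ji}\beta_i\le 1$ for each good $j$, where $\beta_i$ is the utility of buyer $i$. With coefficients $a_{ji}\in\{0,1\}$, it defines Kelly's proportionally fair rates [11]. The goods are then links, and each buyer is a route, that is, a set of links.

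Several equilibrium problems without a convex formulation are known to produce arbitrary algebraic numbers. Bubelis [2] showed this for three-player games, and Orzech and Rinard [13] study games whose equilibria cannot be written in radicals. Asadi and Chatterjee [1] obtain all real algebraic numbers as values of absorbing games. For markets, the closest result is that of Garg, Mehta, Vazirani and Yazdanbod [9], who encode bounded polynomial systems in Leontief *exchange* markets. Their gadgets use incomes that depend on prices, which Fisher's model does not have.

Two of our necessary conditions are known in substance, in another language. Varchenko [16] showed that a product of positive powers of real affine forms, which define an essential arrangement, has only real critical points; see also [3, 15]. This is the reason why the conjugates of Leontief prices are real. The equations for $\sigma=1/2$ describe the critical points of a product of linear forms on a sphere. These are real as well, as shown by Friedman, Sturmfels and Wiesmann [7], building on work of Reinke and Wang, and by Martínez and Ortega-Moreno [12]. We include short proofs of the versions we need, which allow for free goods and linear buyers.

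To our knowledge, the converse statements, the restriction for odd elasticities, and the universality of the remaining cases are new. Corollary 5 is similar in spirit to the theorem of Salez [14] that every totally real algebraic integer is an eigenvalue of a tree.

## 3 Main Results

### 3.1 Preliminaries

We write $u\cdot v=\sum_j u_jv_j$, also for complex vectors. Powers of vectors and inequalities between vectors are taken entrywise. A bar denotes complex conjugation.

A *market* has $n$ goods, one unit of each, and $m$ buyers with rational budgets $e_i>0$ that add up to $1$. Buyer $i$ has an elasticity $\sigma_i\in\mathbb Q_{\ge0}\cup\{\infty\}$ and a nonzero vector $a_i=(a_{1i},\dots,a_{ni})\in\mathbb Q^n_{\ge0}$. Every good $j$ has $a_{ji}>0$ for some $i$. A buyer with elasticity $\sigma$ and vector $a$ has utility

$$u(x)=\Big(\sum_{j:\,a_j>0} a_j^{1/\sigma}x_j^{(\sigma-1)/\sigma}\Big)^{\sigma/(\sigma-1)} .$$

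For $\sigma=0$ this means $\min_{j:\,a_j>0}x_j/a_j$. For $\sigma=1$ it means the Cobb-Douglas function with exponents $a_j/\sum_l a_l$, and for $\sigma=\infty$ it means $a\cdot x$. A vector $\pi\geq0$ is an *equilibrium* if the buyers have optimal baskets at these prices that respect the supplies and exhaust every good of positive price.

Let $c_i(p)$ be the least cost of one unit of utility for buyer $i$ at prices $p$. This function is concave. If $\sigma_i\notin\{1,\infty\}$ and $p>0$, put $y=p^{1-\sigma_i}$. Then $c_i(p)=(a_i\cdot y)^{1/(1-\sigma_i)}$, and the buyer spends

$$e_i\,\frac{a_{ji}\,y_j}{a_i\cdot y}\tag{1}$$

on good $j$.

We use the dual of Eisenberg's program ([6]; see [10], Theorems 2 and 3). For continuous concave utilities that are homogeneous of degree one, the equilibria are exactly the minimizers over $p\ge0$ of

$$G(p)=\sum_j p_j-\sum_i e_i\log c_i(p).$$

They satisfy $\sum_j\pi_j=1$. Since the logarithm is increasing and strictly concave, each $c_i$ has the same value at all equilibria. In particular:

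**(U)** If the vectors $a_i$ of the buyers with some common elasticity $\sigma\notin\{1,\infty\}$ span $\mathbb R^n$, then the equilibrium is unique.

The set of equilibria is semialgebraic and defined over $\mathbb Q$. By the Tarski-Seidenberg theorem, a unique equilibrium is therefore algebraic. So are the extreme points of this set, if there are finitely many.

The *conjugates* of an algebraic vector $x$ are the vectors $\tau x$, where $\tau$ ranges over the embeddings into $\mathbb C$ of the field $\mathbb Q(x)$ generated by its entries. The vector is *totally real* if all its conjugates are real.

Let $K\subset\mathbb R$ be a number field, and let $K_+$ be its set of positive elements. We write $R$ for the set of real embeddings of $K$ *other than the inclusion*. We write $C$ for a set that contains one embedding from each complex conjugate pair of nonreal embeddings. The inclusion and the embeddings in $R\cup C$ identify $K\otimes\mathbb R$ with $\mathbb R\times\mathbb R^R\times\mathbb C^C$, and $K$ is dense in this space.

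### 3.2 The Conjugates of an Equilibrium

Suppose that $u_i$ is a minimum of finitely many nonzero linear functions with nonnegative rational coefficients. Then $c_i(p)=\min_{a\in V_i}a\cdot p$, where $V_i$ is the vertex set of the rational polyhedron $\{x\ge0:u_i(x)\ge1\}$. This covers Leontief and linear buyers. It also covers a Cobb-Douglas buyer, because splitting her into buyers who each want one good changes $G$ by a constant.

**Claim 1.** *If all buyers are of this kind, the equilibria form a polytope. Each vertex $\pi$ is algebraic and totally real, and no other conjugate of $\pi$ is nonnegative.*

*Proof.* If $\pi$ is any equilibrium, the set of equilibria is the polytope $\{p\ge0:\mathbf 1\cdot p=1,\ c_i(p)\ge c_i(\pi)\text{ for all }i\}$. Its vertices are therefore algebraic. Let $\pi$ be a vertex, and choose $a_i\in V_i$ attaining $c_i(\pi)$.

Let $L$ be the space of real vectors $p$ that vanish wherever $\pi$ does, and that satisfy $a\cdot p=a_i\cdot p$ whenever $a\in V_i$ attains $c_i(\pi)$. Points of $L$ near $\pi$ are nonnegative and have $c_i(p)=a_i\cdot p$. Differentiating $G$ along $L$ gives

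$$\sum_i e_i\,\frac{a_i\cdot p}{a_i\cdot \pi}=\mathbf 1\cdot p\qquad\text{for all }p\in L.\tag{2}$$

Suppose that $h\in L$ is orthogonal to every $a_i$. Then $\mathbf 1\cdot h=0$ by (2), so $\pi\pm\delta h$ minimize $G$ for small $\delta$. Since $\pi$ is a vertex, $h=0$.

Let $\pi'$ be a conjugate of $\pi$, so that $\mathbf 1\cdot\pi'=1$. The space $L$ is defined by rational equations. Hence $\pi'\in L\otimes\mathbb C$, and (2) holds with $\pi'$ in place of $\pi$ for all $p\in L\otimes\mathbb C$. Taking $p=\overline{\pi'}$, we get

$$\sum_i e_i\,\frac{\overline{a_i\cdot\pi'}}{a_i\cdot\pi'}=1 .$$

An average of numbers of modulus one equals $1$ only if they all equal $1$. So every $a_i\cdot\pi'$ is real. Thus $\operatorname{Im}\pi'\in L$ is orthogonal to every $a_i$, and must be zero.

Now suppose that $\pi'\ge0$. The ratios $\theta_i=(a_i\cdot\pi')/(a_i\cdot\pi)$ are nonzero, hence positive. The two versions of (2) give $\sum_ie_i\theta_i=\sum_ie_i/\theta_i=1$. Since $\theta+1/\theta>2$ for positive $\theta\neq1$, every $\theta_i$ equals $1$. Taking $h=\pi'-\pi$ shows that $\pi'=\pi$. □

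### 3.3 Constructing the Buyers

We first record how a pole restricts a function that is bounded below.

**Claim 2.** *Let $\ell_k,v_k\in\mathbb C^n$ with $\ell_k\ne0$, for $1\le k\le N$, and let $H_k=\{a\in\mathbb R^n:\ell_k\cdot a=0\}$. Suppose that*

$$\sum_k\operatorname{Re}\frac{v_k\cdot a}{\ell_k\cdot a}$$

*is bounded below on $\mathbb R^n_{>0}\setminus\bigcup_kH_k$. Suppose also that $H_1$ meets $\mathbb R^n_{>0}$ and is contained in no other $H_k$. If $H_1$ has codimension two, or if $\ell_1$ and $v_1$ are real, then $v_1$ is a linear combination of $\ell_1$ and $\overline{\ell_1}$.*

*Proof.* The positive points $b\in H_1$ that lie in no other $H_k$ form a nonempty open subset of $H_1$. Near such a point the terms with $k\ne1$ are bounded. If $v_1\cdot b\neq0$, either hypothesis gives a real vector $h$ with $\ell_1\cdot h=-v_1\cdot b$. The first term at $b+\delta h$ is then $-1/\delta+O(1)$, which is unbounded below as $\delta\downarrow0$. So $v_1$ vanishes on an open subset of $H_1$, and hence on all of $H_1$. □

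The next claim is our main tool. By (1), it produces buyers who together spend $y_jz_j$ on each good $j$.

**Claim 3.** *Let $K\subset\mathbb R$ be a number field of degree $d$. Let $y,z\in K^n$ satisfy $y\ge0$, $z>0$ and $y\cdot z=1$. Assume the following.*

- **(H1)** *Each vector $\tau y$ with $\tau\in R$ has entries of both signs, and no two of these vectors are proportional.*
- **(H2)** *The $2|C|$ vectors $\tau y,\overline{\tau y}$ with $\tau\in C$ are linearly independent. There is a real vector $a^*$ with $z\le a^*\le\frac54z$ and $a^*\cdot\tau y=0$ for all $\tau\in C$.*
- **(H3)** *For each $\tau\in C$, the number $w_\tau=\overline{\tau y}\cdot\tau z$ satisfies $|w_\tau|\le\frac13$.*

*Then there are $m\le n+d(n-1)$ vectors $a_i\in\mathbb Q^n_{>0}$ that span $\mathbb R^n$, and positive rationals $e_i$ with sum $1$, such that*

$$z=\sum_i e_i\,\frac{a_i}{a_i\cdot y}.$$

*Proof.* The rational vector space $W=\{x\in K^n:y\cdot x=0\}$ has dimension $d(n-1)$. It contains $g(a)=a/(a\cdot y)-z$ for every $a\in\mathbb Q^n_{>0}$. We will show that the cone generated by the vectors $g(a)$ is all of $W\otimes\mathbb R$.

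This suffices. Choose linearly independent $a_1,\dots,a_n\in\mathbb Q^n_{>0}$. By Carathéodory's theorem, $-\sum_{i\le n} g(a_i)$ is a positive combination of at most $d(n-1)$ linearly independent vectors $g(a)$. The coefficients are the unique solution of a rational linear system, so they are rational. Normalizing the resulting relation $\sum_ie_ig(a_i)=0$ gives the claim.

So let $\varphi$ be a linear functional on $W\otimes\mathbb R$ that is nonnegative on every $g(a)$. We must show that $\varphi=0$. Write

$$\varphi(x)=v\cdot x+\sum_{\tau\in R\cup C}\operatorname{Re}(v_\tau\cdot\tau x),$$

where $v$ and the $v_\tau$ with $\tau\in R$ are real. Adding a multiple of $y$ to $v$, or of $\tau y$ to $v_\tau$, does not change $\varphi$ on $W$. We may therefore assume that $v\cdot z=0$ and that $v_\tau\cdot\tau z=0$ for all $\tau$. Then

$$F(a)=\frac{v\cdot a}{y\cdot a}+\sum_{\tau\in R\cup C}\operatorname{Re}\frac{v_\tau\cdot a}{\tau y\cdot a}\ \ge\ 0$$

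for all rational $a>0$. By continuity, this holds for all real $a>0$ at which $F$ is defined.

*Real embeddings.* Let $\tau\in R$. By (H1), the hyperplane $\tau y\cdot a=0$ meets the positive orthant. By (H1) and (H2), it is not contained in the zero set of any other denominator. Claim 2 shows that $v_\tau$ is a multiple of $\tau y$. Since $v_\tau\cdot\tau z=0$ and $\tau y\cdot\tau z=1$, we get $v_\tau=0$. We delete these terms from $F$.

*Complex embeddings.* By (H2), the real zero sets of the vectors $\tau y$ with $\tau\in C$ are distinct, have codimension two, and contain $a^*$. Claim 2 and the condition $v_\tau\cdot\tau z=0$ give $v_\tau=\lambda_\tau(\overline{\tau y}-w_\tau\,\tau y)$ for some $\lambda_\tau\in\mathbb C$. Thus

$$F(a)=\frac{v\cdot a}{y\cdot a}+\sum_{\tau\in C}\operatorname{Re}\big(\lambda_\tau(\omega_\tau(a)-w_\tau)\big),\qquad\text{where }\ \omega_\tau(a)=\frac{\overline{\tau y\cdot a}}{\tau y\cdot a}.$$

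*The remaining terms.* Let $\Lambda=\sum_\tau|\lambda_\tau|$. By (H3), the sum over $C$ is at most $\frac43\Lambda$. So $F\ge0$ implies that the vector $u=v+\frac43\Lambda y$ is nonnegative. It follows that $u\cdot a^*\le\frac54\,u\cdot z=\frac53\Lambda$. As $y\cdot a^*\ge1$, we obtain

$$\frac{v\cdot a^*}{y\cdot a^*}=\frac{u\cdot a^*}{y\cdot a^*}-\frac43\Lambda\le\frac\Lambda3 .$$

By (H2), the map $h\mapsto(\tau y\cdot h)_{\tau\in C}$ sends $\mathbb R^n$ onto $\mathbb C^C$. We can therefore choose a real $h$ with $\tau y\cdot h\neq0$ and $\lambda_\tau\omega_\tau(h)=-|\lambda_\tau|$ for all $\tau\in C$. We have $\omega_\tau(a^*+\delta h)=\omega_\tau(h)$ for $\delta>0$, so

$$0\le\lim_{\delta\downarrow0}F(a^*+\delta h)\le\frac\Lambda3-\Lambda+\frac\Lambda3 .$$

Hence $\Lambda=0$. Finally, $v=u\ge0$, $v\cdot z=0$ and $z>0$ force $v=0$. □

### 3.4 The Price Vectors of Leontief Markets

**Theorem 4.** *Let $\pi\in\mathbb R^n_{\ge0}$ with $\sum_j\pi_j=1$. There is a Leontief market with $n$ goods whose unique equilibrium is $\pi$ if and only if $\pi$ is algebraic and totally real, and every other conjugate of $\pi$ has a negative entry. In that case, one can take all $a_{ji}>0$ and at most $n+d(n-1)$ buyers, where $d=[\mathbb Q(\pi):\mathbb Q]$.*

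*Proof.* Necessity is Claim 1. For sufficiency, apply Claim 3 with $K=\mathbb Q(\pi)$, $y=\pi$ and $z=\mathbf 1$. Here $C$ is empty. The other conjugates of $\pi$ are distinct, have sum $1$, and have a negative entry, so (H1) holds. The baskets $e_ia_i/(a_i\cdot\pi)$ are optimal at prices $\pi$ and add up to $\mathbf 1$. Uniqueness follows from (U). □

By Claim 1, allowing utilities that are arbitrary minima of nonnegative rational linear functions produces no further price vectors.

**Two Goods**

For $n=2$, the classical partial fraction expansion for interlacing polynomials gives the market explicitly. Let $p\in(0,1)$ have monic minimal polynomial $f$ of degree $d$, with all its other roots real and outside $[0,1]$. Choose rationals $b_0<\dots<b_d$ outside $[0,1]$ that strictly interlace the roots. Then

$$\frac{f(x)}{\prod_i(x-b_i)}=\sum_{i=0}^d\frac{e_i}{x-b_i},$$

where the $e_i$ are positive rationals with sum $1$. Give buyer $i$ the budget $e_i$ and the vector $(|1-b_i|,|b_i|)$. On $[0,1]$ we have $G(x,1-x)=1-\sum_ie_i\log|x-b_i|$, which is strictly convex and stationary at $p$.

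No smaller market has $(p,1-p)$ as its unique equilibrium. With $m$ buyers, the derivative of $G(x,1-x)$ has a nonzero numerator of degree at most $m-1$, so $m\ge d+1$.

The example of [4] is a case with $d=2$. Its price vector is $(\sqrt3-1,\,2-\sqrt3)$, and the other conjugate is $(-\sqrt3-1,\,2+\sqrt3)$.

**Networks**

**Corollary 5.** *A number $\beta$ is the equilibrium utility of a buyer in some Leontief market with equal budgets and all $a_{ji}\in\{0,1\}$ if and only if $\beta$ is a totally real algebraic number in $(0,1]$.*

*Proof.* In such a market, the utility of buyer $i$ lies in $(0,1]$. It equals $e_i/(a_i\cdot\pi)$ for any vertex $\pi$ as in Claim 1, so it is totally real.

For the converse, the case $\beta=1$ is trivial. Let $\beta<1$ and $K=\mathbb Q(\beta)$. Choose a rational $\varepsilon\in(0,\beta/2)$. By density, choose $\theta\in K\cap(0,1/2)$ with $\tau\theta<0$ for all $\tau\in R$. Claim 3 applies to

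$$y=\Big(\frac\varepsilon\beta,\ \theta,\ 1-\frac\varepsilon\beta-\theta\Big),\qquad z=\frac{(1-\beta,\,1,\,1)}{1-\varepsilon}.$$

Multiply the resulting budgets by $1-\varepsilon$, and scale the resulting vectors to be integral. Add a buyer with budget $\varepsilon$ and vector $(1,0,0)$. Then $y$ is an equilibrium, and the added buyer has utility $\beta$.

Write $e_i,a_i$ for the data of this market. Choose $N$ so that every $Ne_i$ is an integer at least $\max_ja_{ji}$. Replace buyer $i$ by a group of $Ne_i$ buyers with budget $1/N$ each. Replace good $j$ by one new good for each way of selecting $a_{ji}$ members from every group $i$. The new good is wanted, with coefficient $1$, by exactly the selected buyers.

The program CP of the new market has a unique optimum, which by symmetry is constant on each group. On such vectors it coincides with the program CP of the old market. So the utility $\beta$ is preserved. □

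## 4 Generalizations

Let $\Sigma$ be a nonempty subset of $\mathbb Q_{\ge0}\cup\{\infty\}$, and let $\Sigma'=\Sigma\setminus\{1,\infty\}$. Call a rational number *odd* if it is a ratio of two odd integers. Call $\alpha\in\mathbb R^k$ *realizable* if some market, with any number of goods and with all elasticities in $\Sigma$, has a unique equilibrium whose first $k$ entries are $\alpha$.

**Theorem 6.** *Let $\alpha\in\mathbb R^k_{>0}$ with $\sum_j\alpha_j<1$. Then $\alpha$ is realizable if and only if it is algebraic and satisfies the applicable condition below.*

- **(a)** *If $\Sigma'=\emptyset$: $\alpha$ is rational.*
- **(b)** *If $\Sigma'=\{0\}$: $\alpha$ is totally real.*
- **(c)** *If $\Sigma'=\{1/2\}$: every conjugate of $\alpha$ is real and positive, with sum less than $1$.*
- **(d)** *If $\Sigma'$ is nonempty and all its elements are odd: no other conjugate of $\alpha$ is real.*
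- **(e)** *In all other cases: no further condition.*

We prove necessity in Section 4.1 and sufficiency in Sections 4.2 to 4.4.

### 4.1 The Restrictions

Let $\pi$ be the unique equilibrium. We know that it is algebraic. Case (b) follows from Claim 1.

In cases (a), (c) and (d) there are no Leontief buyers. A buyer who valued a free good would then have no optimal basket, so $\pi>0$. Put two goods in the same *class* if the ratio of their prices is rational. A linear buyer spends her whole budget within one class, and a Cobb-Douglas buyer spends a rational amount on each good. Together these buyers spend a rational amount $E_J\ge0$ on class $J$.

Let $I$ be the set of the other buyers. For $i\in I$, write $1-\sigma_i=r_i/s$ with a common denominator $s\geq 1$, and let $t=\pi^{1/s}$. By (1), each class $J$ satisfies

$$\sum_{j\in J}t_j^s=E_J+\sum_{i\in I}e_i\,\frac{\sum_{j\in J}a_{ji}t_j^{r_i}}{a_i\cdot t^{r_i}} .\tag{3}$$

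These equations also hold for every conjugate $t'$ of $t$.

*Case (a).* Here $I$ is empty, so (3) shows that $\pi$ is rational.

*Case (c).* Take $s=2$ and $r_i=1$. For goods $j,l$ in the same class, $(t'_j/t'_l)^2$ is a positive rational. Hence $\omega_J=\overline{t'_j}/t'_j$ depends only on the class $J$ of $j$. Multiplying (3) for $t'$ by $\omega_J$ and summing over $J$ gives

$$\sum_j|t'_j|^2=\sum_JE_J\,\omega_J+\sum_{i\in I}e_i\,\frac{\overline{a_i\cdot t'}}{a_i\cdot t'} .$$

The right side is an average of numbers of modulus one. Thus $\sum_j|t_j'|^2\le1=\sum_j(t_j')^2$, which forces $t'$ to be real. Every conjugate of $\pi$ is therefore positive with sum $1$. Since $n>k$, the condition on $\alpha$ follows.

*Case (d).* We can take $s$ odd and every $r_i$ even. Let $t'$ be a real conjugate of $t$, and let $\pi'=(t')^s$. On each class $J$ we have $\pi'_j=\theta_J\pi_j$ for some real $\theta_J\ne0$. The right side of (3) for $t'$ is nonnegative, so $\theta_J>0$ and $t'>0$.

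Consider the convex function

$$\sum_jp_j-\sum_JE_J\log\Big(\sum_{j\in J}p_j\Big)-\sum_{i\in I}e_i\log c_i(p)$$

on the cone of vectors obtained from $\pi$ by scaling each class by a positive factor. Equations (3) say that $\pi$ and $\pi'$ are stationary points, so both are minimizers. By strict concavity of the logarithm, $c_i(\pi')=c_i(\pi)$ for $i\in I$. The denominators in (3) are thus the same for $t$ and $t'$.

Let $S_{iJ}$ be the amount that buyer $i$ spends on class $J$ at prices $\pi$. Dividing (3) for $t'$ by $\theta_J$, we get

$$\sum_{j\in J}\pi_j=E_J\,\theta_J^{-1}+\sum_{i\in I}S_{iJ}\,\theta_J^{-\sigma_i}.$$

The right side is strictly decreasing in $\theta_J$, and equality holds at $\theta_J=1$. So $t'=t$.

The field $\mathbb Q(t)$ therefore has exactly one real embedding, and so it has odd degree. Its degree over $\mathbb Q(\alpha)$ is then odd as well. Since a real polynomial of odd degree has a real root, every real embedding of $\mathbb Q(\alpha)$ extends to a real embedding of $\mathbb Q(t)$. Hence $\mathbb Q(\alpha)$ has only one real embedding. This completes the proof of necessity.

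### 4.2 Adding Goods

The following claim supplies the goods needed for (H2) and (H3). It will be used with $1-\sigma=r/s$ and prices $t^s$. The two values excluded in part (iii) correspond to $\sigma=0$ and $\sigma=1/2$.

**Claim 7.** *Let $K\subset\mathbb R$ be a number field, and let $r,s$ be integers with $s\ge1$, $r\neq0$ and $r\le s$. Let $t_1,\dots,t_k,\eta\in K_+$ satisfy $t_1^s+\dots+t_k^s+\eta^s=1$, and let $B\subset K_+$ be finite. Then $(t_1,\dots,t_k)$ extends to a vector $t\in K_+^n$, for some $n$, whose entries include a positive rational multiple of each element of $B$, and such that:*

- **(i)** *$\sum_jt_j^s=1$;*
- **(ii)** *there are reals $\kappa_j\in[1,\frac65]$ with $\sum_j\kappa_j\,t_j^{s-r}(\tau t_j)^r=0$ for all $\tau\in C$;*
- **(iii)** *if $r/s\notin\{1,\frac12\}$, then $\big|\sum_j(\tau t_j)^{s-r}(\overline{\tau t_j})^r\big|\le\frac13$ for all $\tau\in C$.*

*Proof.* For $x\in K_+$ and $\kappa\in(1,\frac65)$, define

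$$\Psi(x,\kappa)=\Big(x^s,\ \big(\kappa\, x^{s-r}(\tau x)^r\big)_{\tau\in C},\ \big((\tau x)^{s-r}(\overline{\tau x})^r\big)_{\tau\in C}\Big)\in(K\otimes\mathbb R)\times\mathbb C^C\times\mathbb C^C .$$

Omit the third block if $r/s\in\{1,\frac12\}$. Let $P=(1,0,0)-\sum_{j\le k}\Psi(t_j,\frac{11}{10})$, whose first block is $\eta^s$.

We first show that $P$ is interior to the cone generated by the values of $\Psi$. It is enough to prove that $\varphi(P)>0$ for every nonzero linear functional $\varphi$ that is nonnegative on these values. By density, the coefficients of such a functional satisfy

$$\lambda x_0^s+\sum_{\tau\in R}\lambda_\tau x_\tau^s+\sum_{\tau\in C}\operatorname{Re}\big(\lambda_\tau x_\tau^s+\mu_\tau\kappa\,x_0^{s-r}x_\tau^r+\nu_\tau x_\tau^{s-r}\,\overline{x_\tau}^{\,r}\big)\ge0 .$$

Here $\kappa$, the variable $x_0>0$, and the nonzero variables $x_\tau$ vary independently, with $x_\tau$ real for $\tau\in R$ and complex for $\tau\in C$. We set $\nu_\tau=0$ if the third block is omitted.

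Fix $\tau\in C$ and put $x_\tau=\rho\, e^{\mathrm i\vartheta}$. Suppose first that $r<s$. Letting $\rho\to\infty$ gives

$$\operatorname{Re}\big(\lambda_\tau e^{\mathrm is\vartheta}+\nu_\tau e^{\mathrm i(s-2r)\vartheta}\big)\ge0\quad\text{for all }\vartheta .$$

When the third block is present, $s-2r\notin\{0,s,-s\}$. So this function has mean zero and must vanish identically, and $\lambda_\tau=\nu_\tau=0$. Letting $\rho^r\to\infty$ then gives $\mu_\tau=0$. If instead $r=s$, letting $\rho\to\infty$ gives $\lambda_\tau+\kappa\mu_\tau=0$ for all $\kappa$, so again both coefficients vanish.

Only the real terms remain. By homogeneity, each of them is nonnegative on its own. Therefore $\varphi(P)=\lambda\eta^s+\sum_{\tau\in R}\lambda_\tau(\tau\eta)^s$ is a sum of nonnegative terms, and they are not all zero. This shows that $P$ is interior.

Consequently $P=\sum_lq^0_l\,\Psi(x_l,\kappa_l)$ for finitely many reals $q_l^0>0$, where the $x_l$ include all elements of $B$. The first block of this equation is $\sum_lq_lx_l^s=\eta^s$, a linear system in $q$ with rational coefficients. Its rational solutions are dense among its real solutions. Choose a positive rational solution $q$ so close to $q^0$ that each $\kappa_l'=\kappa_lq^0_l/q_l$ lies in $(1,\frac65)$ and each coordinate of the third block changes by at most $\frac13$.

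Write $q_l=N_l/M^s$ with positive integers $N_l$ and $M$. For each $l$, append $N_l$ entries equal to $x_l/M$, with multiplier $\kappa'_l$. Since $\Psi(x/M,\kappa)=M^{-s}\Psi(x,\kappa)$, conditions (i) to (iii) hold. □

### 4.3 Markets with One Elasticity

Let $\alpha$ satisfy the condition of Theorem 6, and put $\gamma=1-\sum_j\alpha_j$.

In case (a), a single linear or Cobb-Douglas buyer with vector $(\alpha,\gamma)$ suffices.

In case (b), choose $\theta\in\mathbb Q(\alpha)$ with $0<\theta<\gamma$ that is negative under every other embedding of $\mathbb Q(\alpha)$. Then apply Theorem 4 to $(\alpha,\theta,\gamma-\theta)$.

In the remaining cases we select $\sigma\in\Sigma'$ and write $1-\sigma=r/s$ as follows.

- In case (c), take $\sigma=\frac12$, $r=1$ and $s=2$.
- In case (d), take any $\sigma\in\Sigma'$, with $r/s$ in lowest terms. Then $s$ is odd.
- Case (e1) is the part of (e) in which some $\sigma\in\Sigma'\setminus\{0,\frac12\}$ is not odd. Take this $\sigma$, with $r/s$ in lowest terms. Then $r$ is odd.
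- Case (e2) is the rest of (e). Here $\Sigma'$ has at least two elements, contains $0$ or $\frac12$, and its other elements are odd. Take $\sigma=\frac12$ if it is available, and $\sigma=0$ otherwise. Let $\sigma'$ be another element of $\Sigma'$. Its denominator $s'$ is odd. Take $r=s'$, with $s=2s'$ if $\sigma=\frac12$ and $s=s'$ if $\sigma=0$.

Thus $r$ is odd except in case (d). Let $t_j=\alpha_j^{1/s}$, $\eta=\gamma^{1/s}$ and $K=\mathbb Q(t_1,\dots,t_k,\eta)$.

In case (c), $K$ is generated by square roots of numbers whose conjugates are all positive, so $C=\emptyset$. In case (d), a real embedding of $K$ fixes $\alpha$, and so it fixes the real roots $t_j,\eta$ of odd order. Hence $R=\emptyset$.

Choose a finite set $B\subset K_+$ such that:

- **(B1)** $1\in B$, and for each $\tau\in R$ some $b\in B$ has $\tau b<0$;
- **(B2)** the $r$-th powers of the elements of $B$ span $K$ over $\mathbb Q$.

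Both are possible by density. For (B2), note that the $r$-th powers of $K_+$ are dense in a neighborhood of $1$ in $K\otimes\mathbb R$. Both properties are preserved when elements are multiplied by positive rationals.

Apply Claim 7, and put $\pi=t^s$ and $y=t^r=\pi^{1-\sigma}$. The entries of $y$ span $K$. By the linear independence of field embeddings, the images of $y$ under all the embeddings are linearly independent. Together with (B1), this gives (H1), because either $r$ is odd or $R$ is empty. It also gives the first part of (H2).

In cases (c), (d) and (e1), take $z=t^{s-r}$. Then $y\cdot z=1$ by (i). The vector with entries $a_j^*=\kappa_jz_j$ satisfies (H2) by (ii). Condition (H3) is vacuous in case (c), and follows from (iii) in the other two cases.

Claim 3 now gives buyers, to whom we assign elasticity $\sigma$. By (1), they spend $y_jz_j=\pi_j$ on good $j$. So $\pi$ is an equilibrium, it is unique by (U), and its first $k$ entries are $\alpha$.

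### 4.4 Markets with Two Elasticities

In case (e2), part (iii) of Claim 7 is not available. We obtain (H3) by adding buyers of elasticity $\sigma'$ whose spending is small but has large conjugates.

Write $1-\sigma'=r'/s$. Then $r'$ is an integer different from $0$ and $r$. Before applying Claim 7, enlarge $B$ so that:

- **(B3)** the $r'$-th powers of the elements of $B$ span $K$ over $\mathbb Q$;
- **(B4)** for each $\tau\in C$, the numbers $(\tau b)^{r'}$ with $b\in B$ generate $\mathbb C$ as a convex cone;
- **(B5)** for each $\tau\in C$, the functions $x^{r'}$, $\bar x^{r'}$ and $x^{r'-r}\bar x^{r}$ are linearly independent on the set $\tau B$.

These are again possible by density. For (B5), note that on the unit circle the three functions have the distinct frequencies $r'$, $-r'$ and $r'-2r$. The functions are all homogeneous of degree $r'$, so (B5), like (B3) and (B4), is preserved under positive rational scaling of the elements.

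Let $y'=t^{r'}$. For $\tau\in C$ and $a\in\mathbb Q^n_{>0}$, define

$$h_\tau(a)=\frac{v_\tau\cdot a}{\tau y'\cdot a},\qquad\text{where }\ (v_\tau)_j=(\tau t_j)^{r'-r}(\overline{\tau t_j})^r .$$

The convex hull of the points $(h_\tau(a))_{\tau\in C}$ is all of $\mathbb C^C$. Otherwise, $\sum_\tau\operatorname{Re}(\lambda_\tau h_\tau(a))$ would be bounded below for some nonzero $(\lambda_\tau)$. By (B3), the real zero sets of the denominators are distinct and have codimension two. By (B4), they meet the positive orthant. Claim 2 then puts each $\lambda_\tau v_\tau$ in the span of $\tau y'$ and $\overline{\tau y'}$. By (B5), every $\lambda_\tau$ is zero, a contradiction.

Fix a rational $\varepsilon$ with $0<\varepsilon\le\min_j\pi_j/25$, and let $D_\tau=\sum_j(\tau t_j)^{s-r}(\overline{\tau t_j})^r$. Write $(D_\tau/\varepsilon)_{\tau\in C}$ as a convex combination of the points above, and round the weights. This gives vectors $a'_l\in\mathbb Q_{>0}^n$ and positive rationals $\varepsilon_l$ with sum $\varepsilon$ such that

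$$\Big|D_\tau-\sum_l\varepsilon_lh_\tau(a'_l)\Big|\le\frac{1-\varepsilon}3\qquad\text{for all }\tau\in C.$$

Introduce buyers with elasticity $\sigma'$, vectors $a_l'$ and budgets $\varepsilon_l$. At prices $\pi$, their total spending on good $j$ is

$$\xi_j=\sum_l\varepsilon_l\,\frac{a'_{jl}\,y'_j}{a_l'\cdot y'},$$

which lies in $K$ and is at most $\varepsilon$. Set

$$z_j=\frac{\pi_j-\xi_j}{(1-\varepsilon)\,y_j},\qquad a^*_j=\frac{\kappa_j\,t_j^{s-r}}{1-\varepsilon}.$$

Then $z>0$ and $y\cdot z=1$. The ratio $a_j^*/z_j=\kappa_j/(1-\xi_j/\pi_j)$ lies between $1$ and $\frac65\cdot\frac{25}{24}=\frac54$, so (H2) follows from (ii). Moreover,

$$\overline{\tau y}\cdot\tau z=\frac{D_\tau-\sum_l\varepsilon_lh_\tau(a_l')}{1-\varepsilon},$$

so (H3) holds.

Take the buyers given by Claim 3, assign them elasticity $\sigma$, and multiply their budgets by $1-\varepsilon$. They spend $\pi_j-\xi_j$ on good $j$. The two groups together therefore clear the market at prices $\pi$, and the equilibrium is unique by (U). This completes the proof of Theorem 6. □

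**Remark.** Theorem 6 is unchanged if, for $\sigma\notin\{0,1,\infty\}$, we require the coefficients $a_j^{1/\sigma}$ to be rational in place of the $a_j$. The constructions use only that the vectors $a$ range over a dense set of positive rational vectors, so we may restrict their entries to suitable perfect powers. In Section 4.1 we adjoin the $a_{ji}$ to $\mathbb Q(t)$. In case (c) they are square roots of nonnegative rationals, so their conjugates are real. In case (d) they are roots of odd order of rationals, so real embeddings fix them. The two arguments need nothing more.

## 5 Conclusions

We have characterized the unique equilibrium price vectors of Leontief Fisher markets with rational data. We have also classified the prices that can be prescribed in CES markets with rational or infinite elasticities, when further goods are allowed.

In the Leontief case two further goods always suffice, and the number of buyers is linear in the degree of the prices. The general CES construction gives no such bounds. It would be interesting to know whether a number of further goods depending only on the elasticities is enough.

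## References

1. A. Asadi and K. Chatterjee, Values of Absorbing Recursive Games Express All Real Algebraic Numbers, arXiv:2609.11583 (2026).
2. V. Bubelis, On Equilibria in Finite Games, International Journal of Game Theory 8, pp. 65-79 (1979).
3. F. Catanese, S. Hoşten, A. Khetan and B. Sturmfels, The Maximum Likelihood Degree, American Journal of Mathematics 128, pp. 671-697 (2006).
4. B. Codenotti and K. Varadarajan, Efficient Computation of Equilibrium Prices for Markets with Leontief Utilities, ICALP 2004.
5. B. C. Eaves, Finite Solution of Pure Trade Markets with Cobb-Douglas Utilities, Mathematical Programming Study 23, pp. 226-239 (1985).
6. E. Eisenberg, Aggregation of Utility Functions, Management Science 7, pp. 337-350 (1961).
7. H. Friedman, B. Sturmfels and M. Wiesmann, Squared Linear Models, arXiv:2505.19351 (2025).
8. D. Gale, The Theory of Linear Economic Models, McGraw-Hill (1960).
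9. J. Garg, R. Mehta, V. V. Vazirani and S. Yazdanbod, Leontief Exchange Markets Can Solve Multivariate Polynomial Equations, Yielding FIXP and ETR Hardness, arXiv:1411.5060 (2014).
10. D. Goktas, E. Areyan Viqueira and A. Greenwald, A Consumer-Theoretic Characterization of Fisher Market Equilibria, arXiv:2107.08153 (2021).
11. F. P. Kelly, Charging and Rate Control for Elastic Traffic, European Transactions on Telecommunications 8, pp. 33-37 (1997).
12. Á. D. Martínez and O. Ortega-Moreno, Polarization Problems and Coxeter Systems, arXiv:2605.28744 (2026).
13. E. Orzech and M. Rinard, Nash Equilibria with Irradical Probabilities, arXiv:2507.09422 (2025).
14. J. Salez, Every Totally Real Algebraic Integer Is a Tree Eigenvalue, Journal of Combinatorial Theory, Series B 111, pp. 249-256 (2015).
15. R. Sanyal, B. Sturmfels and C. Vinzant, The Entropic Discriminant, Advances in Mathematics 244, pp. 678-707 (2013).
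16. A. Varchenko, Critical Points of the Product of Powers of Linear Functions and Families of Bases of Singular Vectors, Compositio Mathematica 97, pp. 385-401 (1995).
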